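# A Lower Bound for Sparse Integer Matrices With the Restricted Isometry Property After Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse matrices and $0,1$-matrices are known to perform badly with respect to the Restricted Isometry Property (RIP). The known lower bounds do not apply if the decoder first applies a linear map to the measurements. In this note, we prove one that does. Let $A$ be an $m\times n$ $0,1$-matrix with at most $s$ ones per column, and suppose that $BA$ satisfies the RIP of order $k$ with constant distortion for some real matrix $B$. If $n\ge k^{1+\alpha}$ for a fixed $\alpha>0$, then $m\log(3s)=\Omega(k\log(n/k)\log k)$. Thus the optimal number of rows, $O(k\log(n/k))$, requires $k^{\Omega(1)}$ ones per column.

The proof rests on a singular value inequality that holds for all integer matrices. The same inequality shows that static halfplane range counting with linear space requires polynomial query time in the group model, provided that queries use bounded integer coefficients.

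## 1 Introduction

In compressive sensing [CRT06, Don06], an unknown vector $x\in\mathbb R^n$ is observed through $Ax$, where $A$ is an $m\times n$ matrix and $m$ is much smaller than $n$. Recovery is possible because $x$ is assumed to be close to a $k$-sparse vector, meaning one with at most $k$ nonzero entries. The standard sufficient condition for recovery is the *restricted isometry property* (RIP) of [CT05]. We use the following form, which is equivalent to the one in [Cha08].

**Definition 1.** *A real matrix $V$ with $n$ columns satisfies $(k,D)$-RIP if, after $V$ is multiplied by a suitable positive scalar, every $k$-sparse $x$ obeys*

$$\|x\|_2\le\|Vx\|_2\le D\|x\|_2 .$$

For constant $D>1$, a random $\pm1$-matrix with $O(k\log(n/k))$ rows has this property [BDDW08], and this number of rows is optimal. Sparse $0,1$-matrices would be preferable, since they are faster to apply and to update. Adjacency matrices of expanders give recovery guarantees in the L1 norm with $O(k\log(n/k))$ rows and only $O(\log(n/k))$ ones per column [BGIKS08].

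For the L2 norm there are negative results. Chandar [Cha08] proved that a $0,1$-matrix satisfying $(k,D)$-RIP has at least $\min\{k^2/D^4,\,n/D^2\}$ rows. Whatever its entries, an RIP matrix with constant distortion and $m\ll n$ must have a column with $\Omega(k)$ nonzero entries [Cha10, NN13, AGR15].

These results concern the matrix $A$ itself. But a decoder that holds $Ax$ can compute $BAx$ for any matrix $B$, so for recovery it is enough that some *preconditioned* matrix $BA$ satisfies the RIP. This can make a large difference. Take a $\pm1$ RIP matrix, replace each $-1$ by $0$, and append a row of ones. The result is a dense $0,1$-matrix with $O(k\log(n/k))$ rows, and the original matrix can be obtained from it by row operations.

Can preconditioning also rescue *sparse* $0,1$-matrices? The earlier proofs do not say. They find a sparse vector that $A$ stretches too much, and $B$ is free to shrink its image. Obstructions that depend only on the kernel are known for particular matrices [CCW16] and for random sparse matrices with $m$ proportional to $n$ [GMM22], but these do not exclude a cleverly designed matrix.

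In this note, we show that the answer is no when $n\ge k^{1+\alpha}$, the distortion is constant, and the number of rows is optimal up to a constant factor. In this range $A$ must have $k^{\Omega(1)}$ ones per column on average (Theorem 2 and Corollary 1). We assume nothing about $B$.

The underlying inequality (Theorem 1) also applies to data structures. In a factorization $V=BA$, the columns of $B$ can be viewed as stored linear forms, and the columns of $A$ as the coefficients used to answer queries. This is the static group model of range searching. Polynomial lower bounds for simplices and halfspaces are classical when subtraction is forbidden [Chz89, BCP93]. With subtraction and bounded coefficients, they are known for dynamic structures [Lar14]. The closest earlier result is due to Golovnev, Posobin, Regev and Weinstein [GPRW20]. They proved a polynomial bound for static structures of linear size, for a specially constructed family of convex polygons with many sides. We obtain such a bound for halfplanes, assuming bounded integer query coefficients (Theorem 3). To our knowledge, this was not known.

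Our proof uses two older ideas. The first is Chandar's choice of the rows of $A$ as test vectors. The second is the use of determinants, as in the circuit lower bounds of [Mor73, Chz98] and in Lück's observation that an integer matrix cannot have many tiny nonzero singular values [Lüc94]. Used directly, that observation loses a power of $n/m$, which is too much here. We avoid the loss by discarding at most half of the columns.

## 2 Large Singular Values Are Witnessed by Sparse Vectors

This section contains the inequality from which both lower bounds follow.

We begin with some notation. An integer matrix with $n$ columns has *weight at most $s$* if the squares of its entries sum to at most $sn$. We always take $s\ge1$. For a $0,1$-matrix, this says that the average column contains at most $s$ ones.

For a real matrix $V$ and a set $X$ of column indices, $V_X$ denotes the submatrix formed by those columns. We write $\sigma_u(V)$ for the $u$th largest singular value, which is $0$ if $u$ exceeds the rank. Finally, let

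$$\|V\|_{(r)}=\max\{\|Vx\|_2 : x\text{ is }r\text{-sparse and }\|x\|_2=1\}.$$

In general $\|V\|_{(r)}$ can be far smaller than the singular values of $V$. The next theorem limits this gap when the rows of $V$ are spanned by the rows of an integer matrix of small weight.

**Theorem 1.** *Let $A$ be an $m\times n$ integer matrix of weight at most $s$, let $B$ be any real matrix with $m$ columns, and put $V=BA$ and $r=\lceil sn/m\rceil$. Then there is a set $X$ of at least $n/2$ columns such that, for every integer $u\ge1$,*

$$\sigma_u(V_X)\le(3s)^{2m/u}\,\|V\|_{(r)}.$$

The proof requires two lemmas. The nonzero eigenvalues of an integer Gram matrix always have product at least $1$. The first lemma improves this bound on a suitable set of columns, chosen by a density argument familiar from matroid base packing [Edm65].

**Lemma 1.** *Let $A$ be an $M\times n$ integer matrix, and put $R=n/(2M)$. There is a set $X$ of at least $n/2$ columns such that the product of the nonzero eigenvalues of $A_X^TA_X$ is at least $R^p$, where $p$ is the rank of $A_X$.*

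*Proof.* Choose $X$ to maximize $|X|-R\cdot\operatorname{rank}(A_X)$. Comparing $X$ with the set of all columns gives

$$|X|\ge|X|-Rp\ge n-RM=n/2 .$$

Comparing $X$ with any $Y\subseteq X$ gives

$$|X\setminus Y|\ge R\,\bigl(p-\operatorname{rank}(A_Y)\bigr). \tag{1}$$

We now count sequences of $p$ linearly independent columns in $X$. Suppose that $i<p$ columns have been chosen, and let $Y$ consist of the columns in $X$ that lie in their span. By (1), there are at least $R(p-i)$ choices for the next column. Hence there are at least $R^p\,p!$ sequences, and so at least $R^p$ independent subsets of size $p$.

The matrix $A_X^TA_X$ has exactly $p$ nonzero eigenvalues, so their product is the sum of its $p\times p$ principal minors. Each minor is the Gram determinant of $p$ integer vectors. It is therefore a nonnegative integer, and it is at least $1$ if the vectors are independent. Thus the sum is at least $R^p$. □

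The second lemma says that $A_X$ cannot be very small on a large subspace of its own row space.

**Lemma 2.** *Let $A$, $R$ and $X$ be as in Lemma 1, and suppose that $A$ has weight at most $s$. If $w_1,\dots,w_u$ are orthonormal vectors in the row space of $A_X$, with $u\ge1$, then*

$$\sum_{i=1}^u\|A_Xw_i\|_2^2\ge Ru\,(3s)^{-M/u}.$$

*Proof.* Extend the vectors to an orthonormal basis $w_1,\dots,w_p$ of the row space, and put $a_i=\|A_Xw_i\|_2^2/R$. The $p\times p$ matrix with entries $\langle A_Xw_i,A_Xw_j\rangle$ is positive definite. Its determinant is the product of the nonzero eigenvalues of $A_X^TA_X$, which is at least $R^p$. By Hadamard's inequality, the determinant is at most the product of the diagonal entries. Hence

$$a_1a_2\cdots a_p\ge1 .$$

The sum $\sum_{i\le p}\|A_Xw_i\|_2^2$ equals the sum of the squared entries of $A_X$, so

$$a_1+\dots+a_p\le sn/R=2Ms .$$

Append ones to the list $a_{u+1},\dots,a_p$ until it has $M$ terms. These terms sum to at most $2Ms+M\le3Ms$, so the AM-GM inequality gives $a_{u+1}\cdots a_p\le(3s)^M$. It follows that $a_1\cdots a_u\ge(3s)^{-M}$. A second use of AM-GM gives $a_1+\dots+a_u\ge u(3s)^{-M/u}$. □

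We can now prove the theorem.

*Proof of Theorem 1.* We first make every row of $A$ $r$-sparse. Write a row with $h$ nonzero entries as a sum of $\lceil h/r\rceil$ rows that are $r$-sparse and have disjoint supports. Since $A$ has at most $sn$ nonzero entries, this produces at most $m+sn/r\le2m$ rows. Add zero rows until there are exactly $M=2m$. The weight is unchanged and the row space can only grow. From now on, $A$ denotes this new matrix.

Let $X$ and $R$ be given by Lemma 1. Fix $u$ and write $\sigma=\sigma_u(V_X)$. We may assume that $\sigma>0$. Let $w_1,\dots,w_u$ be orthonormal right singular vectors for the $u$ largest singular values of $V_X$. They lie in the row space of $V_X$, and hence in the row space of $A_X$. In particular, $u\le M$.

Let $z_1,\dots,z_M$ be the rows of $A_X$. Each $z_j$ is $r$-sparse, so

$$\sigma^2\sum_{i=1}^u\langle z_j,w_i\rangle^2\le\|V_Xz_j\|_2^2\le\|V\|_{(r)}^2\,\|z_j\|_2^2 .$$

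Summing over $j$, we obtain

$$\sigma^2\sum_{i=1}^u\|A_Xw_i\|_2^2\le sn\,\|V\|_{(r)}^2=2MRs\,\|V\|_{(r)}^2 .$$

Put $y=M/u$. Lemma 2 now gives

$$\sigma^2\le2sy\,(3s)^{y}\,\|V\|_{(r)}^2 .$$

Because $y\ge1$ and $s\ge1$, we have $2sy\le(3s)^y$. Therefore $\sigma\le(3s)^y\|V\|_{(r)}$, and $y=2m/u$. □

## 3 Sparse $0,1$-Matrices Need Extra Rows After Preconditioning

We next apply Theorem 1 to the RIP.

**Theorem 2.** *Let $2\le k\le n/256$, and let $A$ be an $m\times n$ integer matrix of weight at most $s$. Suppose that $BA$ satisfies $(k,D)$-RIP for some real matrix $B$, and put $\rho=\min\{k,\,n/m\}$. Then*

$$m\ \ge\ \frac{k\,\ln(n/k)\,\ln(\rho/D^2)}{108\,\ln(3s)\,\ln(5D)} .$$

An RIP matrix is small on sparse vectors by definition. What remains is to show that it has many large singular values, even after half of its columns are removed. We adapt the usual packing proof of the $\Omega(k\log(n/k))$ row bound (cf. [DIPW10]).

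**Lemma 3.** *Let $2\le k\le n/256$. Let $V$ have $n$ columns and rank at most $m$, and suppose that $\|x\|_2\le\|Vx\|_2\le D\|x\|_2$ for all $k$-sparse $x$. For every set $X$ of at least $n/2$ columns, there is an integer $u$ with*

$$\frac{k\ln(n/k)}{12\ln(5D)}\le u\le m\qquad\text{and}\qquad\sigma_u(V_X)^2\ge\frac{n}{64m}.$$

*Proof.* Let $u$ be the number of singular values of $V_X$ whose square exceeds $|X|/(32m)$. Only the lower bound on $u$ needs proof.

Let $E$ be the span of the corresponding $u$ left singular vectors, and let $P$ be the orthogonal projection onto $E^\perp$. Write $v_j$ for the $j$th column of $V$. At most $m$ singular values are nonzero, so

$$\sum_{j\in X}\|Pv_j\|_2^2=\sum_{i>u}\sigma_i(V_X)^2\le|X|/32 .$$

Put $h=\lfloor k/2\rfloor$ and $q=\lfloor|X|/h\rfloor$. Then $h\ge k/3$ and $q\ge n/(2k)$. Keep the $hq$ columns in $X$ with the smallest values of $\|Pv_j\|_2$. The average of $\|Pv_j\|_2^2$ over these columns is still at most $1/32$. Divide them into $h$ groups of size $q$.

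Consider the $(2q)^h$ vectors $x$ that have exactly one entry $\pm1$ in each group and zeros elsewhere. If $x$ is chosen uniformly from these, its signs are independent, so the expectation of $\|PVx\|_2^2$ is at most $h/32$. By Markov's inequality, at least half of the vectors satisfy

$$\|PVx\|_2\le\sqrt h/4 . \tag{2}$$

Among the vectors satisfying (2), choose a maximal family $\mathcal C$ in which any two members differ in more than $h/2$ groups. At most $2^h(2q)^{h/2}$ vectors differ from a given one in $h/2$ or fewer groups. Hence

$$|\mathcal C|\ge\frac{(2q)^h/2}{2^h(2q)^{h/2}}=\frac12\left(\frac q2\right)^{h/2}.$$

If $x,x'\in\mathcal C$ are distinct, then $x-x'$ is $k$-sparse and $\|x-x'\|_2^2\ge h$. Thus $\|V(x-x')\|_2\ge\sqrt h$. By (2), the projections of $Vx$ and $Vx'$ onto $E$ are at least $\sqrt h/2$ apart. All of these projections lie in the ball of radius $D\sqrt h$ in $E$. Comparing volumes gives $|\mathcal C|\le(4D+1)^u\le(5D)^u$.

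Combining the two bounds on $|\mathcal C|$, and using $h\ge1$ and $n/k\ge256$, we get

$$u\ln(5D)\ge\frac h2\ln\frac{n}{4k}-\ln2\ge\frac h2\ln\frac{n}{16k}\ge\frac h4\ln\frac nk\ge\frac{k}{12}\ln\frac nk .\qquad\square$$

*Proof of Theorem 2.* The bound is trivial if $\rho\le D^2$, so we may assume that $\rho>1$. In particular, $n>m$. Scale $B$ so that $V=BA$ satisfies the inequalities in Definition 1. Let $X$ and $r$ be given by Theorem 1, and note that $r\le2sn/m$.

An $r$-sparse vector is a sum of $\lceil r/k\rceil$ vectors that are $k$-sparse and have disjoint supports. The triangle and Cauchy-Schwarz inequalities therefore give

$$\|V\|_{(r)}^2\le D^2\left\lceil\frac rk\right\rceil\le D^2\,\frac nm\left(\frac mn+\frac{2s}{k}\right)\le\frac{3sD^2}{\rho}\cdot\frac nm .$$

Take $u$ from Lemma 3. By Theorem 1,

$$\frac{n}{64m}\le\sigma_u(V_X)^2\le(3s)^{4m/u}\cdot\frac{3sD^2}{\rho}\cdot\frac nm .$$

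Since $192s\le(3s)^5$ and $u\le m$, it follows that

$$\rho/D^2\le192s\,(3s)^{4m/u}\le(3s)^{9m/u}.$$

Thus $m\ge u\ln(\rho/D^2)/(9\ln(3s))$. Substituting the lower bound on $u$ finishes the proof. □

**Corollary 1.** *Fix $\alpha>0$ and $D\ge1$. There is a constant $c>0$ such that the following holds for all sufficiently large $k$ and all $n\ge k^{1+\alpha}$. If $A$ is an $m\times n$ integer matrix of weight at most $s$, and $BA$ satisfies $(k,D)$-RIP for some real $B$, then*

$$m\ln(3s)\ge c\,k\ln(n/k)\ln k .$$

*In particular, $m\le Kk\ln(n/k)$ implies $s\ge k^{c/K}/3$.*

*Proof.* We take $c\le1$, so there is nothing to prove if $m\ge k\ln(n/k)\ln k$. Otherwise, for large $k$,

$$\frac nm\ge\frac{n/k}{\ln(n/k)\ln k}\ge\frac{k^\alpha}{\alpha\ln^2k}\ge k^{\alpha/2}.$$

Then $\rho\ge k^{\min\{1,\alpha/2\}}$ and $\rho/D^2\ge\sqrt\rho$, and Theorem 2 gives the claim. □

## 4 Halfplane Counting With Small Coefficients Needs Time or Space

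Our second application is to range searching. Fix $N$ points in the plane, each of which will carry a real mass. A *counting scheme* with space $m$, time $t$ and multiplicity $\Delta$ consists of $m$ linear forms in the masses, with arbitrary real coefficients. For each closed halfplane, the total mass in it must equal an integer combination of at most $t$ of these forms, with coefficients of absolute value at most $\Delta$. The combination may depend on the points and the halfplane, but not on the masses.

Every point set has a scheme with $m=O(N)$, $t=O(\sqrt N)$ and $\Delta=1$ [Mat93]. The following theorem shows that for $m=O(N)$ and $\Delta=N^{o(1)}$, polynomial time is necessary even though subtraction is allowed.

**Theorem 3.** *Let $q\ge2$ be an integer and let $N=2q^4$. Every counting scheme for the $N$ points of the grid $\{1,\dots,q\}\times\{1,\dots,2q^3\}$ satisfies*

$$m\ge\frac{N\ln N}{3200\,\ln(12t\Delta^2)} .$$

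*Proof.* We use a standard point-line configuration [Ele02]. Take the $n=q^5$ lines $y=ax+b$ with integers $1\le a\le q^2$ and $1\le b\le q^3$. Each line contains exactly $q$ grid points, and each grid point lies on at most $q^2$ of the lines. Let $V$ be the $N\times n$ incidence matrix.

The mass on a line is the mass in $\{y\le ax+b\}$ minus the mass in $\{y\le ax+b-1\}$. Hence $V=BA$, where the columns of $B$ are the stored forms and $A$ is an $m\times n$ integer matrix of weight at most $s=4t\Delta^2$. Let $X$ and $r$ be given by Theorem 1.

The matrix $G=V^TV$ has diagonal entries equal to $q$. Its other entries are $0$ or $1$, with at most $q^3$ ones in each row. The sum of its squared entries is therefore at most $q^5(q^2+q^3)\le2q^8$.

Now consider the eigenvalues of the principal submatrix $V_X^TV_X$. Their squares sum to at most $2q^8$, their sum is $q|X|\ge q^6/2$, and at most $N$ of them are nonzero. Let $u$ be the number of eigenvalues that are at least $q^2/8$. The remaining eigenvalues sum to at most $Nq^2/8=q^6/4$, so the $u$ large ones sum to at least $q^6/4$. The Cauchy-Schwarz inequality gives

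$$u\ge\frac{(q^6/4)^2}{2q^8}=\frac{q^4}{32}=\frac N{64}.$$

Since $V$ has rank at most $m$, we have $m\ge u$. Hence $r=\lceil sq^5/m\rceil\le33sq$. Every principal submatrix of $G$ of size at most $r$ has row sums at most $q+r$, so

$$\|V\|_{(r)}^2\le q+r\le34sq .$$

Theorem 1 now yields $q^2/8\le(3s)^{4m/u}\cdot34sq$. Using $272s\le(3s)^6$ and $N/64\le u\le m$, we obtain

$$q\le272s\,(3s)^{4m/u}\le(3s)^{10m/u}\le(3s)^{640m/N}.$$

Finally, $N\le q^5$, so $\ln N\le3200\,(m/N)\ln(3s)$. □

## 5 Conclusion

For $n\ge k^{1+\alpha}$ and constant distortion, no preconditioner can turn a $0,1$-matrix with $k^{o(1)}$ ones per column and $O(k\log(n/k))$ rows into an RIP matrix. When $n$ is also polynomial in $k$, our bound on $m\log(3s)$ is tight up to a constant factor, because the dense $0,1$-matrices from the introduction have $s\le m=O(k\log k)$.

Theorem 2 also measures how badly expanders fail. If $n=k^{1+\alpha}$, $m=O(k\log k)$ and $s=O(\log k)$, then $BA$ has distortion at least $k^{\Omega(1/\log\log k)}$ for every $B$.

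The results have three limitations. First, the row bound exceeds $k\log(n/k)$ by at most a logarithmic factor, and the space bound in Theorem 3 exceeds $N$ by at most a logarithmic factor. Second, the proof needs integer entries of small size. For arbitrary real coefficients, a polynomial time bound at linear space would give new constructions of rigid matrices [DGW19]. Third, Theorem 2 concerns the RIP, and does not rule out recovery guarantees that rest on weaker conditions such as the width property of [KT07].
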